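# A Hierarchical System of Learning Automata That Learns the Globally Optimal Path with the Least Information Transfer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchy of learning automata can find its globally optimal path only if information passes between its levels. The algorithm of Thathachar and Sastry sends a message up every active link in every trial. This paper determines how many messages are needed.

An algorithm is presented that, in $T$ trials, never sends more than $2\log^* T$ messages in either direction over any link, where $\log^*$ is the iterated logarithm. Its regret is asymptotically that of the best centralized learner, including the constant. Conversely, every system with polylogarithmic regret sends, in the worst case and on every link, at least $\log^*T-O(1)$ messages upward and $\frac12\log^*T-O(1)$ messages downward. The tradeoff between communication and the initial cost of learning is also determined up to constant factors. In particular, logarithmic regret with polynomial dependence on the inverse gap takes $\Theta(\log\log T)$ messages per link.

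## 1. INTRODUCTION

When a decision problem under uncertainty is divided among many learners, each sees only part of the evidence. The division is useful if the learners can reach a good joint decision while telling one another very little. It is therefore natural to ask how little will do.

Hierarchies of learning automata [1, 2] give this question a precise form. The automata are arranged in a tree and together choose a path, and each receives a reaction to its own choice. Thathachar and Sastry [1] observed that the best path need not consist of locally best actions. Their algorithm for this general case passes an estimate from each active automaton to its parent after every trial. They did not ask how much of this transfer is necessary, or whether upward transfer is enough for fast learning.

In this paper we answer both questions. We measure performance by regret, and the number of trials is not known in advance. We show that $\Theta(\log^*T)$ messages per link are necessary and sufficient for a hierarchy to learn asymptotically as well as a single learner who sees everything. This many are needed in each direction, even if the other direction is unrestricted. We also find how many messages are needed for a prescribed finite-time guarantee.

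The optimal regret of a centralized learner was found by Lai and Robbins [3] and by Graves and Lai [4]; see also [5]. Lattimore and Szepesvári [6] attain it for linear bandits by estimating, planning, and watching for anomalies. Our algorithm borrows that pattern.

For agents who can each sample every action, communication can be independent of a known horizon [7] or finite in expectation [8]. Those schemes use the freedom to assign any action to any agent, which a hierarchy lacks. Batched algorithms [9] can be run on a hierarchy with one exchange per batch. However, asymptotic optimality with an unknown horizon needs at least order $\log\log T$ batches [10]. We get below this limit by letting each automaton check the plan against its own reactions.

The hierarchical schemes of [11–13] give the levels a common reward, explicitly or implicitly, in every trial. The difficulty of exploring with only local counts is discussed for tree search in [14] and for index policies in [15]. To our knowledge, neither the upper nor the lower bounds below have appeared before.

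Section 2 describes the model, and Section 3 classifies the guarantees and summarizes the results. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. A HIERARCHICAL SYSTEM WITH INFORMATION TRANSFER

The hierarchy has $N\ge2$ levels, and each automaton has $r\ge2$ actions. Each action above the last level leads to a distinct automaton at the next level. A *link* joins an automaton to its parent. A *path* is a sequence of $N$ actions leading from the top to the last level, so there are $r^N$ paths.

**NOTATION.**

- $M$ is the total number of actions in the hierarchy.
- An *environment* is a vector $d\in(0,1)^M$. Each use of action $a$ gives an independent reaction, equal to 1 with probability $d_a$ and to 0 otherwise.
- $\chi_w(d)=\prod_{a\in w}d_a$ is the value of path $w$, and $\Delta_w(d)=\max_v\chi_v(d)-\chi_w(d)$.
- $R_d(T)=\sum_w\Delta_w(d)\,E[\text{number of uses of }w\text{ in the first }T\text{ trials}]$ is the *regret*.
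- $\mathrm{kl}(p,q)$ is the relative entropy between Bernoulli laws. It satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$.
- $\log^*T$ is the number of applications of $\ln$ needed to bring $T$ to at most 1.

As in [1], performance is required only under the following assumption.

**A1.** The environment has a unique optimal path.

We call this path $m$, and put $\Delta=\min_{w\ne m}\Delta_w(d)$.

A *trial* has two passes. In the descending pass, each active automaton chooses an action and activates the corresponding child, to which it may send a message. Each active automaton then receives the reaction to its own action. In the ascending pass, each active automaton may send a message to its parent.

An automaton's decisions may be arbitrary functions of a random seed, which may be shared, and of its own record of actions, reactions and messages. As in [1], an idle automaton does not change state. Thus it can count its own activations, but it has no other clock. Messages may have any length.

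For a given link, $U(T)$ and $D(T)$ denote the largest numbers of upward and downward messages that occur with positive probability in the first $T$ trials. They do not depend on $d$, since all environments give equivalent laws over a finite time.

## 3. TYPES OF LEARNING GUARANTEES

**Asymptotic optimality.** For nonnegative numbers $c=(c_w)_{w\neq m}$ and an action $a\notin m$, write $c[a]=\sum_{w\ni a}c_w$. Let $C(d)$ be the infimum of $\sum_wc_w\Delta_w(d)$ subject to

$$\sum_{a\notin m}c[a]\,\mathrm{kl}(d_a,d'_a)\ge1\tag{1}$$

for every environment $d'$ that agrees with $d$ on $m$ and in which $m$ is not optimal.

The Graves–Lai bound [4, 5] applies to any learner, even a centralized one. If its regret is $o(T^b)$ for every $b>0$ in every environment satisfying A1, then $\liminf R_d(T)/\ln T\ge C(d)$. We therefore call a system *asymptotically optimal* if $\limsup R_d(T)/\ln T\le C(d)$ whenever A1 holds.

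**Efficiency.** Asymptotic optimality says nothing about the initial cost of learning. To measure that cost, call a nondecreasing integer function $h$ on the integers $n\ge10^4$ *admissible* if

$$n^2\le h(n)\le \exp\sqrt n .$$

Put $\nu=\lceil(40N/\Delta)^4\rceil$. A system is *$h$-efficient* if there is a positive integer $b$ such that

$$R_d(T)\le\nu^b\,[\ln T+h(\nu^b)]\tag{2}$$

for all $T\ge2$ and all $d$ satisfying A1.

Define $n_1=10^4$ and $n_{j+1}=h(n_j)$. Let $h^*(T)$ be the number of indices $j$ with $n_j<T$. The two extreme cases are as follows.

- For $h(n)=n^2$, (2) says that the regret is at most $\mathrm{poly}(1/\Delta)\ln T$. Here $h^*(T)=\log_2\ln T+O(1)$.
- For $h(n)=\lfloor\exp\sqrt n\rfloor$, the numbers $y_j=\sqrt{n_j}/4$ satisfy $y_1=25$ and $y_{j+1}\ge\exp y_j$. Hence $h^*(T)+1\le\log^*T$ for $T\ge2$.

Table 1 summarizes Theorems 1–3.

**TABLE 1. Messages per link that are necessary and sufficient in the worst case**

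| Guarantee | Messages in $T$ trials |
|---|---|
| Polylogarithmic regret in each environment | $\Theta(\log^*T)$ in each direction |
| Asymptotic optimality | $\Theta(\log^*T)$ in each direction |
| $h$-efficiency, with or without asymptotic optimality | $\Theta(h^*(T))$ in total |
| Regret at most $\mathrm{poly}(1/\Delta)\ln T$ | $\Theta(\log\log T)$ in total |

## 4. THE LEARNING ALGORITHM

The algorithm works in cycles. In each cycle the automata agree on a plan and then follow it silently until one of them sees evidence against it. Such evidence is exponentially rare. When it appears, the system can therefore afford exponentially more exploration than before, which makes the next failure rarer still. This is the source of the iterated logarithm.

Fix an admissible $h$ and put $\delta_j=n_j^{-1/4}$, so that $\delta_{j+1}\le\delta_j/10$. Fix integers $\tau_0=3,\tau_1,\tau_2,\dots$ whose logarithms $L_j=\ln\tau_j$ satisfy

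$$L_j\ge(j+1)\,n_{j+1}L_{j-1},\qquad j\ge1.\tag{3}$$

All ties below are broken by a fixed rule.

**Definition 1.** Let $\hat d\in[0,1]^M$, and let $\hat m$ maximize $\chi_w(\hat d)$. A *rival* of $(j,\hat d)$ is an environment $d'$ in which $\hat m$ is not optimal and which satisfies $|d'_a-\hat d_a|\le4\delta_j$ for all $a\in\hat m$.

**Definition 2.** Put $\mathrm{kl}_j(p,q)=\min\{\mathrm{kl}(y,q):y\in[0,1],\ |y-p|\le3\delta_j\}$. An allocation $c=(c_w)_{w\ne\hat m}$ with $0\le c_w\le n_j$ is *safe* for $(j,\hat d)$ if every rival $d'$ satisfies

$$\sum_{a\notin\hat m}c[a]\,\mathrm{kl}_j(\hat d_a,d'_a)\ge1+\frac1j .\tag{4}$$

The safe allocations form a compact convex set, possibly empty. The *running mean* of an action is the mean of all its reactions since the start of the run.

**ALGORITHM E.** Cycle $j=1,2,\dots$ consists of the following steps.

1. *Survey.* Each path, in lexicographic order, is tried $n_j$ times.

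2. *Report.* The running means are rounded down to multiples of $\delta_j$. Call the resulting vector $\hat d^j$ and its best path $\hat m$.

3. *Plan.* If no allocation is safe for $(j,\hat d^j)$, the cycle ends. Otherwise let $c^j$ be a safe allocation minimizing $\sum_wc_w\Delta_w(\hat d^j)$. If the previous cycle had a plan with the same best path, and $c^{j-1}$ is safe for $(j,\hat d^j)$, put $\bar c^j=c^{j-1}$. Otherwise put $\bar c^j=c^j$.

4. *Operation.* For $s=1,\dots,\tau_j$, do the following. Try each path $w\ne\hat m$, in lexicographic order, until its total number of uses since the start of the run is at least
$$q_w(s)=\bar c^j_w\min(\ln s,L_{j-1})+c^j_w\max(\ln s-L_{j-1},0).\tag{5}$$
These trials are *probes*. Then try $\hat m$ once. This trial is an *exploitation*.

5. *Alarm.* The cycle ends at once if, after a trial of step 4, the running mean of some action $a$ differs from $\hat d^j_a$ by more than $3\delta_j$.

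**Remark 1.** A cycle uses at most four messages per link.

- At its first activation in the survey, an automaton is told that a new cycle has begun.
- At its last activation in the survey, it sends up the rounded means of its subtree. Its children have reported by then.
- At its first activation in step 4, it receives $(\hat d^{j-1},\hat d^j)$, which determines the plan. For $j=1$ only $\hat d^1$ is needed.
- An alarm is detected by the automaton owning the action, and is relayed to the top in the same ascending pass.

Nothing else need be sent. The part of the schedule passing through an automaton depends only on the plan and on the counts of the paths through that automaton. By induction, it knows which path each of its activations belongs to, and hence knows those counts. Each message sent by time $T$ has $O(M\log T)$ bits.

**Remark 2.** The allocation $\bar c^j$ lets a cycle reuse the exploration of its predecessor. Without it, two different nearly optimal allocations could both be paid for, and the constant $C(d)$ would be lost.

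**Theorem 1.** *For every admissible $h$, Algorithm E has the following properties.*

(a) *On every link, $U(T)$ and $D(T)$ are at most $2h^*(T)+2$. For $h(n)=\lfloor\exp\sqrt n\rfloor$ and $T\ge2$, they are at most $2\log^*T$.*

(b) *Under A1, $R_d(T)\le A\,[\nu\ln T+h(\nu)]$ for all $T\ge2$, where $A$ depends only on $r$ and $N$. In particular, the algorithm is $h$-efficient.*

(c) *The algorithm is asymptotically optimal.*

For the proof, draw the successive reactions of each action in advance, independently for different actions. We use the maximal form of Chernoff's inequality. For a closed interval $I\subset[0,1]$ and real $n\ge0$,

$$\mathrm{Prob}[\text{the mean of the first }k\text{ reactions of }a\text{ is in }I\text{ for some }k\ge n]\le\exp\Big(-n\min_{y\in I}\mathrm{kl}(y,d_a)\Big).\tag{6}$$

Let $G_j$ be the event that, for all $a$ and all $k\ge n_j$, the mean of the first $k$ reactions of $a$ is within $\delta_j$ of $d_a$. By (6),

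$$\mathrm{Prob}[G_j^c]\le\pi_j:=2M\exp(-2\sqrt{n_j}).\tag{7}$$

On $G_j$ we have $\|\hat d^j-d\|_\infty\le2\delta_j$, and cycle $j$ has no alarm.

Let $j_0$ be the first index with $n_{j_0}\ge\nu$. Since $\nu>n_1$, we have $j_0\ge2$ and $n_{j_0}\le h(\nu)$. Below, $A$ denotes constants depending only on $r$ and $N$. We need two propositions.

**Proposition 1.** *Assume A1.*

(i) *On $G_j$, if a safe allocation exists, then $\hat m=m$.*

(ii) *On $G_j$ with $j\ge j_0$, a safe allocation exists, and $c^j_w\le r^N\nu$ for all $w$.*

(iii) *On $G_{j-1}\cap G_j$ with $j>j_0$, we have $\bar c^j=c^{j-1}$.*

(iv) *Uniformly on $G_j$, $\sum_wc^j_w\Delta_w(d)\le C(d)+o(1)$ as $j\to\infty$.*

*Proof.* (i) Otherwise $d$ itself is a rival, and the left side of (4) vanishes for $d'=d$.

(ii) Here $\delta_j\le\Delta/(40N)$. Since $|\chi_w(d)-\chi_w(d')|\le N\|d-d'\|_\infty$, we have $\hat m=m$ and

$$|\Delta_w(\hat d^j)-\Delta_w(d)|\le4N\delta_j\le\Delta/10.\tag{8}$$

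A rival $d'$ must satisfy $|d'_a-d_a|>\Delta/(2N)$ for some $a$. This action is not on $m$, where the difference is at most $6\delta_j$. For this action,

$$\mathrm{kl}_j(\hat d^j_a,d'_a)\ge2\Big(\frac{\Delta}{2N}-5\delta_j\Big)^2\ge\frac{\Delta^2}{4N^2}.$$

So the constant allocation $c_w=8N^2/\Delta^2\le n_j$ is safe. Comparing its cost with that of $c^j$ and using (8) gives $c^j_w\le9r^NN^2/\Delta^3\le r^N\nu$.

(iii) Both cycles have plans with best path $m$, and $\|\hat d^j-\hat d^{j-1}\|_\infty\le2.2\,\delta_{j-1}$. Hence every rival of $(j,\hat d^j)$ is a rival of $(j-1,\hat d^{j-1})$. Also $\mathrm{kl}_j(\hat d^j_a,\cdot)\ge\mathrm{kl}_{j-1}(\hat d^{j-1}_a,\cdot)$, because the intervals in Definition 2 are nested. Thus $c^{j-1}$ remains safe.

(iv) Fix $\epsilon>0$. Choose $c$ satisfying (1), with all $c_w>0$ and with cost at most $C(d)+\epsilon$. We claim that, for large $j$, the allocation $(1+\epsilon)c$ is safe for $(j,\hat d)$ whenever $\|\hat d-d\|_\infty\le2\delta_j$.

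Suppose not. Take rivals violating (4) along a sequence $j\to\infty$, and let $d'\in[0,1]^M$ be a limit point. Then $d'$ agrees with $d$ on $m$, and $\chi_w(d')\ge\chi_m(d')$ for some $w\ne m$. Lower semicontinuity of $\mathrm{kl}$ gives

$$\sum_{a\notin m}c[a]\,\mathrm{kl}(d_a,d'_a)\le\frac1{1+\epsilon}.$$

In particular $d'\in(0,1)^M$. Raising the reward probability of the last action of $w$ slightly produces an environment that violates (1). This proves the claim.

The minimality of $c^j$, together with (8), now bounds its true cost by $(1+o(1))(1+\epsilon)(C(d)+\epsilon)$. Let $\epsilon\to0$. ∎

**Proposition 2.** *Under A1, the expected number of exploitations of nonoptimal paths in the entire run is at most $A$.*

*Proof.* Consider cycle $j$, and put $s_j=\lceil\exp\sqrt{n_j}\rceil$. By Proposition 1(i), the steps $s\le s_j$ contribute at most $s_j\pi_j$.

Let $s>s_j$. The pair $(\hat d^{j-1},\hat d^j)$ has at most $n_j^M$ possible values. Fix a value that yields a plan with $\hat m\ne m$. It determines $q(s)$, and $q(s)/\ln s$ is safe by convexity.

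We bound the probability that this value occurs and the $s$th exploitation is made. Just before that trial there has been no alarm, so each running mean is within $3\delta_j$ of $\hat d^j_a$. There are two cases.

- Suppose $|d_a-\hat d^j_a|>4\delta_j$ for some $a\in\hat m$. This action has been used at least $s$ times. By (6), the probability is at most $\exp(-2s\delta_j^2)$. This is at most $s^{-2}$, because $\delta_j^2\ge1/\ln s$.
- Otherwise $d$ is a rival. Each $a\notin\hat m$ has been used at least $q(s)[a]$ times. The corresponding events in (6) are independent, so by (4) the probability is at most $s^{-1-1/j}$.

Summing over the values and over $s>s_j$, cycle $j$ contributes at most

$$s_j\pi_j+j\,n_j^M\exp(-\sqrt{n_j}/j).$$

The $n_j$ are distinct integers and $j\le\ln n_j$. Hence the sum over $j$ is bounded in terms of $M$ alone. ∎

**Proof of Theorem 1.** A cycle $j\ge2$ can begin by time $T$ only if $n_{j-1}<T$. So at most $h^*(T)+1$ cycles begin, and Remark 1 gives (a).

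For (b) and (c), the exploitations are covered by Proposition 2. Let $J$ be the least $j\ge1$ with $\tau_j\ge T$. Then $J\to\infty$ as $T\to\infty$. When $J\ge2$, (3) gives

$$n_J\le n_JL_{J-2}\le L_{J-1}/J\le(\ln T)/J.\tag{9}$$

*Surveys.* Suppose $j>j_0$ and $G_{j-1}$ holds. Then cycle $j-1$ makes all its $\tau_{j-1}$ exploitations, so cycle $j$ begins by time $T$ only if $j\le J$. The expected number of survey trials is therefore at most

$$r^N\Big(2h(\nu)+\frac{2\ln T}J+\sum_j\pi_jn_{j+1}\Big).$$

The series is at most $A$, by (7) and $n_{j+1}\le\exp\sqrt{n_j}$. The total is within the bound in (b), and it is $o(\ln T)$ for fixed $d$.

*Probes.* The number of probes of $w$ is at most one more than the largest target (5) set for $w$ so far. For $j<j_0$ we have $c^j_w\le n_j<\nu$. By Proposition 1(ii), every entry of every $c^j$ is thus at most

$$Z=r^N\nu+\sum_jn_j\mathbf 1[G_j^c],\qquad\text{where } EZ\le A\nu .$$

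So each path is probed at most $1+Z\ln T$ times. This completes the proof of (b).

By the Borel–Cantelli lemma, almost surely $G_j$ holds for all large $j$. Fix such an outcome and let $T$ be large. No cycle after $J$ begins by time $T$. By (5), (9) and Proposition 1(iii), every target set for $w$ by then is at most

$$c^{J-1}_wL_{J-1}+c^J_w(\ln T-L_{J-1})+(\ln T)/J .$$

The last term covers the cycles before $J-1$ and the contribution of $\bar c^{J-1}$.

By Proposition 1(iv), the sum of $\Delta_w(d)$ over the probes is at most $(C(d)+o(1))\ln T$. After division by $\ln T$, this sum is dominated by the integrable variable $r^N(Z+2)$. The reverse Fatou lemma gives the same bound in expectation, which proves (c). ∎

**Remark 3.** The expected number of cycles begun by time $T$ is at most $j_0+J+\sum_j\pi_j$. The $\tau_j$ may grow as fast as we please. Hence, in a fixed environment satisfying A1, the expected number of messages can be made to grow arbitrarily slowly. A lower bound with a definite rate must therefore concern either the worst history or the worst environment. We prove one of each kind.

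## 5. NECESSITY OF THE INFORMATION TRANSFER

Both theorems of this section hold for each link separately, with no restriction on the other links.

**Theorem 2.** *Consider any hierarchical system and any link.*

(a) *Suppose that in every environment satisfying A1, $R_d(T)=O(T^b)$ for some $b=b(d)<1$. Then $U(T)\ge\log^*T-O(1)$, however many downward messages are sent.*

(b) *Suppose that in every environment satisfying A1, $R_d(T)=O((\ln T)^b)$ for some $b=b(d)$. Then $D(T)\ge\frac12\log^*T-O(1)$, however many upward messages are sent.*

**Theorem 3.** *Consider any $h$-efficient system and any link. There are $\kappa>0$ and an environment in which the expected number of messages on that link in $T$ trials is at least $\kappa h^*(T)-O(1)$.*

The environment in Theorem 3 has two tied optimal paths. The expectation is continuous in $d$, so for each $T$ the same bound holds in some environment satisfying A1.

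Call the subtree below the link the *inside*, and the rest the *outside*. Choose two paths $w_1,w_2$ that use the link and a path $w_0$ that does not. Give every action above the last level reward probability $\frac12$. Give the last actions of $w_1,w_0,w_2$ probabilities $x,y,z\in[\frac14,\frac34]$ respectively, and give all other last actions probability $\frac14$.

We write this environment as $(x,y,z)$, or as $(x,y)$ when $z=\frac14$. Under A1, let $S_d(T)\le R_d(T)/\Delta$ be the expected number of nonoptimal trials among the first $T$.

Let $H$ be an event determined by the seed and the first $t$ trials. Draw these from the law $P_d(\cdot\mid H)$, and then continue the run in an environment $d'$. We call this the *$d'$-continuation*, and denote its law by $Q_{d'}$.

**Proposition 3.** *For environments of the above form, $Q_{d'}\le\lambda P_{d'}$ whenever*

$$\lambda\ge(1+4\|d-d'\|_\infty)^t/P_d(H).$$

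*In particular, the $d'$-continuation has at most $\lambda S_{d'}(T)$ nonoptimal trials in expectation up to time $T$.*

*Proof.* The density of $Q_{d'}$ with respect to $P_{d'}$ is $\mathbf 1_H/P_d(H)$ times the likelihood ratio of the first $t$ trials. Only the last reaction of each trial contributes to this ratio. Both of its values have probability at least $\frac14$, so each trial contributes a factor at most $1+4\|d-d'\|_\infty$. ∎

We construct all continuations on one probability space, with the same seed and the same first $t$ trials. The $k$th later reaction of action $a$ is $\mathbf 1[\xi_{a,k}\le d'_a]$, where the $\xi_{a,k}$ are independent uniform variables shared by all continuations.

**Proof of Theorem 2.** Each part uses a fixed finite family of environments. Say that *$k$ messages are forced by time $t$* if, in some environment of the family, the event $H$ of at least $k$ messages in the relevant direction by time $t$ has probability at least $e^{-t}$. This holds trivially for $k=0$. For such an $H$, Proposition 3 applies with $\lambda=9^t$.

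Suppose that some continuation in the family has a further message in $(t,T]$ with probability at least $\frac1{10}$. By Proposition 3, in that environment $k+1$ messages occur by time $T$ with probability at least $1/(10\lambda)$. So $k+1$ messages are forced by time $T$, provided $T\ge\ln(10\lambda)$. It remains to find such a $T$.

(a) Use $d^-=(\frac14,\frac12)$ and $d^+=(\frac34,\frac12)$. Let $p$ be the probability that neither continuation has an upward message in $(t,T]$.

On that event the outside behaves identically in the two runs, so each trial uses the link in both or in neither. The optimal path uses the link in $d^+$ and avoids it in $d^-$. Each of these trials is therefore nonoptimal in at least one run, and

$$p\,(T-t)\le9^t\,[S_{d^-}(T)+S_{d^+}(T)].$$

Take $T=\lceil\exp(Kt)\rceil$, with $K$ a large constant. By the regret hypothesis, $p\le\frac12$. One of the continuations thus has a further message with probability at least $\frac14$.

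It follows that $U(t_k)\ge k$, where $t_0=1$ and $t_{k+1}=\lceil\exp(Kt_k)\rceil$. The numbers $y_k=2(K+1)t_k$ satisfy $y_{k+1}\le\exp y_k$. Hence $\log^*t_k\le k+O(1)$, which proves (a).

(b) Use

$$d^0=(\tfrac38,\tfrac14,\tfrac14),\qquad d^1=(\tfrac38,\tfrac12,\tfrac14),\qquad d^2=(\tfrac38,\tfrac12,\tfrac34).$$

Their optimal paths are $w_1$, $w_0$ and $w_2$. Choose $b$ so that $S_{d^i}(T)\le(\ln T)^b$ for all three environments and all $T\ge3$. Put

$$T=\lceil\exp(\lambda^2)\rceil,\qquad n=\lceil10\lambda(\ln T)^b\rceil,\qquad B=10\lambda\,(\ln(t+2n))^b .$$

As $t\to\infty$ we have $\ln n=O(t)$, and so $B=O(\lambda t^b)=o(\ln T)$. For large $t$ we also have $t+2n\le T$ and $B\le n$.

Suppose that the $d^0$- and $d^1$-continuations each have a downward message in $(t,T]$ with probability less than $\frac1{10}$. By Proposition 3 and Markov's inequality, the following hold together with probability at least $0.6$.

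- Neither run has a downward message in $(t,T]$.
- In the $d^0$-run, at most $B$ trials in $(t,t+2n]$ are nonoptimal. Hence the inside is activated at least $n$ times, and it uses $w_2$ at most $B$ times in its first $n$ activations after $t$.
- In the $d^1$-run, the inside is activated at most $n$ times in $(t,T]$.

The inside has the same reward probabilities in $d^0$ and $d^1$, receives no message, and has no clock. It therefore behaves identically in the two runs, activation by activation. So with probability at least $0.6$, the $d^1$-run uses $w_2$ at most $B$ times in $(t,T]$.

The laws $Q_{d^1}$ and $Q_{d^2}$ differ only in the later reactions to the last action of $w_2$. The same event therefore has $Q_{d^2}$-probability at least $0.6\cdot3^{-B}$. Since $w_2$ is optimal in $d^2$,

$$0.6\cdot3^{-B}(T-t-B)\le\lambda(\ln T)^b .$$

The left side is $T^{1-o(1)}$ and the right side is $T^{o(1)}$. This is a contradiction for large $t$.

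Thus $D(t_k)\ge k$, where $t_0$ is large and $t_{k+1}=\lceil\exp(81^{t_k})\rceil$. Each step is bounded by two steps of a recursion of the form in (a). So $\log^*t_k\le2k+O(1)$, which proves (b). ∎

**Proof of Theorem 3.** We use the cut-and-paste idea of communication complexity [16], adapted to an inside that runs only when activated.

First we restate (2). Choose $i$ with $2^i\ge5b+3$, and let $\psi$ be the $(i+3)$-fold iterate of $h$. For all large $n$,

$$\Delta\ge1/n\quad\text{implies}\quad S_d(\psi(n))\le\psi(n)/n^2.\tag{10}$$

Indeed, $\nu\le n^5$, so $n^2S_d(T)\le n^{5b+3}[\ln T+h(n^{5b})]$. Let $\mu$ be the $(i+1)$-fold iterate of $h$ at $n$. It is at least $n^{5b+3}$ and at least $h(n^{5b})$. For $T=\psi(n)\ge\mu^4$ we get $n^2S_d(T)\le\mu(\ln T+\mu)\le T$.

Now let $t$ be large and $x\in[0.4,0.6]$. Put $t'=\psi(t^3)$ and $t''=\psi(t'^3)$. Continue from the environment $(x,x)$ at time $t$, with no conditioning. Every environment used below is within $2t^{-2}$ of $(x,x)$, so Proposition 3 applies with $\lambda=2$.

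*Claim.* For some $u\in\{x-t^{-2},\,x,\,x+t^{-2}\}$, the $(u,u)$-continuation has a message on the link in $(t,t'']$ with probability at least $\frac1{10}$.

Suppose not, and let $u=x\pm t^{-2}$. The environment $(u+t'^{-2},u)$ has optimal path $w_1$ and gap $2^{1-N}t'^{-2}\ge t'^{-3}$. By (10), with probability $1-o(1)$ its continuation activates the inside at least $t'$ times in $(t,t'']$. Here $o(1)$ refers to $t\to\infty$ and is uniform in $x$.

Except with probability at most $1/t'$, the first $t'$ later reactions to the last action of $w_1$ are the same for the parameters $u+t'^{-2}$ and $u$. In that case this run agrees with the $(u,u)$-run through the first $t'$ activations of the inside after time $t$. Consequently, with probability at least $0.7-o(1)$:

- all three tied continuations are silent on the link in $(t,t'']$; and
- for both $u=x\pm t^{-2}$, the $(u,u)$-run activates the inside at least $t'$ times in $(t,t'']$.

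On this event, consider the $(u,x)$-run up to time $t'$, for $u=x\pm t^{-2}$. As long as the link has been silent, its outside copies the outside of the $(x,x)$-run, trial by trial. Its inside copies the inside of the $(u,u)$-run, activation by activation. Neither of these sends a message, so by induction the link stays silent through time $t'$.

The two runs $(x\pm t^{-2},x)$ therefore use the link in the same trials. Each trial in $(t,t']$ is then nonoptimal in at least one of them. But both environments have gap at least $t^{-3}$, so by (10) and Proposition 3 they have $o(t')$ nonoptimal trials in expectation. This contradiction proves the claim.

Start with $x_0=\frac12$ and a large $t_0$. Apply the claim repeatedly, with $t_{k+1}=t_k''$ and $x_{k+1}=u$. The $x_k$ stay in $[0.4,0.6]$ and converge to a limit $x_\infty$, with $|x_\infty-x_{k+1}|\le2t_{k+1}^{-2}$.

By Proposition 3, a message occurs in $(t_k,t_{k+1}]$ with probability at least $\frac1{20}$ in the environment $(x_{k+1},x_{k+1})$. Applying the proposition again at time $t_{k+1}$, this probability is at least $\frac1{40}$ in $(x_\infty,x_\infty)$. So in the latter environment the expected number of messages by time $t_k$ is at least $k/40$.

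Finally, $t_{k+1}$ is at most the $(2i+10)$-fold iterate of $h$ at $t_k$. Hence at least $h^*(T)/(2i+10)-O(1)$ of the $t_k$ lie below $T$, and the theorem follows. ∎

## 6. CONCLUSIONS

We have determined, up to constant factors, the number of messages a hierarchy needs to learn its globally optimal path at a logarithmic rate of regret. A message in every trial can be replaced by $2\log^*T$ messages per link in each direction, with no asymptotic loss against a centralized learner. No smaller order suffices in the worst case. A shorter initial period of learning costs more messages, up to order $\log\log T$ for polynomial dependence on the gap.

Upward transfer, which is the only kind used in [1], is necessary. It is not sufficient for polylogarithmic regret. The lower levels must also hear from above, because they cannot otherwise tell whether they are being exploited or examined.

The proofs also apply when a path is valued by the mean of its reward probabilities, which is equivalent to the sum criterion suggested in [1]. The Lipschitz bound in Proposition 1 still holds, and the factor $2^{1-N}$ in Section 5 becomes $1/N$.

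Theorems 2(b) and 3 use the absence of a common clock, since with a clock the times of activation could themselves carry messages. Theorem 2(a) holds even with a clock. We have not determined the best constants in front of $\log^*T$. They lie between $1$ and $2$ for upward messages, and between $\frac12$ and $2$ for downward messages. We have also not optimized the computation of the plans, or the dependence of the finite-time bound on $r$ and $N$.

## REFERENCES

1. M. A. L. Thathachar and P. S. Sastry, A hierarchical system of learning automata that can learn the globally optimal path, *Inform. Sci.* 42 (1987).
2. M. A. L. Thathachar and K. R. Ramakrishnan, A hierarchical system of learning automata, *IEEE Trans. Systems Man Cybernet.* 11 (1981).
3. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. Appl. Math.* 6:4–22 (1985).
4. T. L. Graves and T. L. Lai, Asymptotically efficient adaptive choice of control laws in controlled Markov chains, *SIAM J. Control Optim.* 35:715–743 (1997).
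5. R. Combes, S. Magureanu, and A. Proutiere, Minimal exploration in structured stochastic bandits, in *Proc. NeurIPS*, 2017.
6. T. Lattimore and C. Szepesvári, The end of optimism? An asymptotic analysis of finite-armed linear bandits, in *Proc. AISTATS*, 2017.
7. Y. Wang, J. Hu, X. Chen, and L. Wang, Distributed bandit learning: Near-optimal regret with efficient communication, arXiv:1904.06309, 2019.
8. P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, Optimal algorithms for multiplayer multi-armed bandits, in *Proc. AISTATS*, 2020.
9. V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, Batched bandit problems, *Ann. Statist.* 44:660–681 (2016).
10. T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, Almost optimal anytime algorithm for batched multi-armed bandits, in *Proc. ICML*, 2021.
11. H. Kao, C.-Y. Wei, and V. Subramanian, Decentralized cooperative reinforcement learning with hierarchical information structure, arXiv:2111.00781, 2021.
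12. I-H. Hou, Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback, in *Proc. MobiHoc*, 2024.
13. J. Armstrong, Hierarchical learning automata without a shared reinforcement signal: Recovering the environment response from action-probability changes, arXiv:2605.00921, 2026.
14. D. Shah, Q. Xie, and Z. Xu, Non-asymptotic analysis of Monte Carlo tree search, arXiv:1902.05213, 2019.
15. A. Gore and S. Kalyanakrishnan, Local indices are not enough: Synchrony and global information in bandit algorithms, arXiv:2611.33056, 2026.
16. E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.
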